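# Blind User Association Against Every Combination of Periods

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study online user association against schedules that superpose several periodic components. One unknown period of length at most $K$ costs regret of order $\sqrt{KT}$ over $T$ slots. For a superposition of all periods up to $K$, counting parameters gives the bound $K\sqrt T$. We show that the minimax regret for convex Lipschitz costs is neither of these. For $T\ge K^2$ it equals
$$K\sqrt T\,\exp\Big(-(1+o(1))\sqrt{\tfrac12\log K\log\log K}\Big).$$
We determine it up to a constant factor in terms of the distribution of smooth numbers, and for $T\ge K^9$ we find the exact leading constant. This constant does not depend on the number of access points, and a polynomial-time algorithm attains it. For an arbitrary set of periods, we determine the minimax regret up to logarithmic factors in the longest period.

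## I. Introduction

In a dense wireless network, most locations are within range of several Access Points (APs). A controller must divide each location's traffic among them before the demand is known. Demand follows routines, so a fixed association is a weak standard of comparison. Chatzieleftheriou, Destounis, Paschos and Koutsopoulos [1] therefore introduced the Optimal Periodic Static (OPS) benchmark, which repeats a cycle of $K$ associations. Their algorithm PerOnE has regret of order $\sqrt{KT}$ against it.

Several routines usually run at once: commuting, transport timetables, and the reporting cycles of devices. A natural schedule adds one correction for each. It is noted in [1] that OPS covers combinations of periodicities. It does so by passing to a common period, but the common period of $1,\dots,K$ is $e^{(1+o(1))K}$. We ask what a combination of periods really costs.

The answer depends on how the periods share prime factors. The components of a schedule can cancel each other, and only their sum has to be feasible. The hardest schedules use many periods built from a small pool of primes.

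### A. Contributions

- We extend OPS to superpositions of periodic components.
- For all periods up to $K$, we find the minimax regret asymptotically, with its leading constant (Theorem 1).
- For every set of periods, we show that one density parameter determines the regret up to logarithmic factors (Theorem 2).
- We attain the upper bounds in polynomial time, although the benchmark can have exponentially many constraints. The main tool is a sampler that finds the relevant constraints one prime at a time.

Section II discusses earlier work and Section III gives the model. Section IV defines the benchmark and bounds the regret from below. Section V presents the algorithm and the theorems. Proofs are in the appendices.

## II. Related Work

**Periodic benchmarks.** The work [1] treats one known period. Oh, Appavoo and Gilbert [2] compete under bandit feedback with the best single period up to $K$, at a cost of order $\sqrt{KT}$ for a fixed number of arms. Chen, Wang and Wang [3] study stochastic rewards with seasonal means. These benchmarks do not superpose policies.

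**Structured dynamic regret.** The closest general upper bounds come from dictionaries [4] and kernels [5]. They are expressed through norms of the comparator's coefficients. With a Fourier dictionary and Parseval's identity, this approach gives $\tilde O(K\sqrt T)$ for our problem. Theorem 1 improves on this by more than any power of $\log K$ and is asymptotically exact. We know of no earlier lower bound beyond the single-period $\Omega(\sqrt{KT})$.

**Smooth numbers.** Our Fourier decomposition is the one into Ramanujan subspaces [6]. The exponential factor in our rate also appears in the Sidon constant of Dirichlet polynomials [7]–[9]. Our lower bound borrows from that literature the idea of using random polynomials of Salem–Zygmund type supported on smooth numbers. McNew [10] gives fine asymptotics for the extremal smooth-number counts involved. Lemma 2 is a weighted variant of such estimates.

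**Algorithmic ideas.** Turning an offline upper bound into an online strategy by averaging over a random future goes back to Cover [11] and was developed in [12]. Lemma 3 uses the Markov-inequality approach to $L_1$ influences [13]. Our sampler resembles greedy search in the continuous random energy model [14]. Here we use the law of the search path as a dual solution.

## III. System Model and Problem Formulation

**Model components.** Each location $i$ can be served by a set $\mathcal N^i$ of at most $N$ APs. An association $\pi=(\pi_{ji})$ gives a probability vector on $\mathcal N^i$ for every $i$. As in [1], $\Omega'$ is the set of associations.

**Cost function.** In slot $t$ the controller chooses $\pi(t)\in\Omega'$ and then observes a convex cost $f_t$. The costs are arbitrary but fixed in advance. The controller knows $T$ and may randomize. We assume that $f_t$ has at each point a subgradient $z$ with
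$$\max_{j\in\mathcal N^i}z_{ji}-\min_{j\in\mathcal N^i}z_{ji}\le L_i\quad\text{for all } i. \tag{1}$$
The $L_i$ are known, $L_i=0$ when $|\mathcal N^i|=1$, and $L=\sum_iL_i>0$. This covers the penalized $\alpha$-fair costs of [1] under bounded demand.

**Basic definitions.** We write $\varphi$ for Euler's function and $\zeta$ for Riemann's. An integer is *$y$-smooth* if it has no prime factor above $y$, and $\Psi(x,y)$ counts the $y$-smooth integers in $[1,x]$. Put
$$H=\max_{y\ge1}\frac{\Psi(K,y)}{y},\qquad w_*^2=\frac{KH}{4\zeta(2)},\qquad \Lambda=\sqrt{\tfrac12\log K\log\log K}.$$

The letter $Z$ denotes a standard normal variable, and $e_p$ is the expected maximum of $p$ independent copies. Thus $e_p\ge e_2>0$ for $p\ge2$, and $e_p^2\sim2\log p$. Running times count real arithmetic operations and random draws, with the $e_p$ precomputed.

## IV. A Superposed Periodic Benchmark and Regret

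**The benchmark.** Let $S$ be a finite set of positive integers with $K=\max S\ge2$. A *schedule* is a map $u:\mathbb Z\to\Omega'$ of the form $u=\sum_{q\in S}u^{(q)}$, where $u^{(q)}$ is a real array with period $q$. The components may have either sign. The sum must be feasible at every phase of its cycle, whatever the horizon. The minimax regret is
$$\mathcal R_S(T)=\inf_{\text{algorithms}}\ \sup_{f_1,\dots,f_T}\Big[\mathbb E\sum_{t=1}^Tf_t(\pi(t))-\min_{\text{schedules }u}\sum_{t=1}^Tf_t(u(t))\Big].$$
For $S=\{K\}$, the benchmark is OPS over $\Omega'$ with $K$ zones of one slot each.

**Fourier description.** Let $M=\operatorname{lcm}S$ and $X=\mathbb Z/M\mathbb Z$. Write $\operatorname{avg}$ for the average over $X$, and put $\bar u=\operatorname{avg}u$, $\langle g,u\rangle=\operatorname{avg}(gu)$ and $\|u\|^2=\langle u,u\rangle$.

Let $\mathcal D$ be the set of divisors of members of $S$. For $q\in\mathcal D$, let $\mathcal E_q$ consist of the real functions in the span of the characters of order $q$. It has dimension $\varphi(q)$, and its projection kernel is the Ramanujan sum $c_q(x-x')$. A map into $\Omega'$ is a schedule exactly when its coordinates lie in
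$$\mathcal V=\bigoplus_{q\in\mathcal D}\mathcal E_q .$$

Put $\chi_x=\sum_{q\in\mathcal D}c_q(\cdot-x)$. Then $\langle\chi_x,u\rangle=u(x)$ for $u\in\mathcal V$, and $\|\chi_x\|^2=\dim\mathcal V\le K^2$. The frequencies $a/q$ are $K^{-2}$-separated modulo one, so the large sieve inequality [15] gives
$$\sum_{t=1}^Tu(t)^2\le(T+K^2)\|u\|^2\qquad(u\in\mathcal V). \tag{2}$$

**A lower bound.** For $m\mid M$, let $n(m)=\sum_{q\in\mathcal D,\ q\mid m}\varphi(q)$.

**Lemma 1.** *For every $m\mid M$, with $\beta=1+K^2/T$,*
$$\mathcal R_S(T)\ge\frac L2\sqrt{\frac{T\,n(m)}{2\beta\log 2m}}\ \Big(1+\frac{2\beta}{n(m)}\Big)^{-1}.$$

The next lemma supplies a good $m$, together with the estimate needed for a matching upper bound.

**Lemma 2.** *Let $S=\{1,\dots,K\}$ and $K\to\infty$. Let $n^{(p)}$ be the sum of $\varphi(q)$ over the $q\le K$ with largest prime factor $p$. Then:*

1. $H=Ke^{-(2+o(1))\Lambda}$.
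2. *Some $m\mid M$ has $n(m)/(2\log 2m)\ge(1-o(1))w_*^2$.*
3. $\max_p n^{(p)}/e_p^2\le(1+o(1))w_*^2$.

## V. An Online Association Algorithm with Optimal Regret

### A. Certificates

Let $G$ be a standard Gaussian vector in $\mathcal V$. A *$(w,r)$-certificate* is a measurable function $\Phi:\mathcal V\to[0,\infty)$ with three properties:

- **(C1)** $\langle g,u\rangle\le w\bar u+\Phi(g)$ for all $g,u\in\mathcal V$ with $0\le u\le1$.
- **(C2)** $\mathbb E\,\Phi(G)\le r$.
- **(C3)** An unbiased estimate of $\Phi(g)$, bounded by $K^{O(1)}(1+\|g\|)$, can be drawn in time $K^{O(1)}$.

Let $\omega\le\log_2K$ be the largest number of distinct prime factors of a member of $S$. Define
$$\kappa=\max_{Y}\frac1{|Y|}\sum_{\substack{q\in\mathcal D\\ p\mid q\,\Rightarrow\,p\in Y}}\varphi(q),$$
where $Y$ ranges over nonempty finite sets of primes.

**Lemma 3.** *Every $S$ has a $\big(0,\ 1+2\omega^2\sqrt{2\kappa\log 2K}\big)$-certificate.*

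**Lemma 4.** *For $S=\{1,\dots,K\}$ and large $K$, there is a $(w,K^{3/4})$-certificate with $w=(1+o(1))w_*$. It satisfies $\big|\Phi(g)-\|g\|\big|\le wK$ for all $g$.*

### B. The algorithm

Each location with $L_i>0$ runs its own copy of the algorithm, so we drop the index $i$. By (1), its subgradient can be written as $z_j=\text{const}-\frac{L_i}2s_j$ with $s_j\in[-1,1]$.

**Potential.** We use two tunings:

- *Robust:* $c=2/\mathbb E|Z|<2.51$ and $\sigma^2=c^2(T+K^2)$.
- *Sharp:* $c=1$ and $\sigma^2=T+K^2+T/\log K$.

By (2), the operator $\Sigma_t=\sigma^2I-c^2\sum_{t'=1}^t\chi_{t'}\otimes\chi_{t'}$ is positive semidefinite for $t\le T$. Define
$$U_t(g)=\sigma\,\mathbb E\,\Phi\big((g+Y_t)/\sigma\big),\qquad Y_t\sim\mathcal N(0,\Sigma_t).$$

Each AP $j$ has a state $g_j\in\mathcal V$. In slot $t$, put $\psi_j(a)=U_t(g_j+a\chi_t)$. We define numbers $A_j,B_j$ and, for $a\in[-2,2]$, a random variable $\xi_j(a)$ with mean $a$:

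- *Robust:* $A_j=\frac14\mathbb E[\psi_j(c|Z|)-\psi_j(-c|Z|)]$ and $B_j=0$. The variable $\xi_j(a)$ is $c|Z|$ times an independent sign of mean $a/2$.
- *Sharp:* $A_j=\psi_j'(0)$ and $B_j=\psi_j''(0)$. The variable $\xi_j(a)$ is $a$ if $B_j\ge0$, and $a$ plus a fair random sign otherwise.

In both cases set $F_j(a)=A_ja+\frac12\max(B_j,0)(a^2-1)$.

**Lemma 5.** *There is a probability vector $\pi$ such that, for every vector $s$ with entries in $[-1,1]$, some vector $a$ with entries in $[-2,2]$ satisfies*
$$\max_j(s_j-a_j)+\sum_jF_j(a_j)\le\sum_j\pi_js_j. \tag{3}$$

> **Algorithm 1: Association against superposed periods (one location)**
>
> Initialize all $g_j=0$. For $t=1,\dots,T$:
> 1. Estimate $A_j,B_j$ by sampling, to mean absolute error $1/T$. Use the estimates in $F_j$ and $\xi_j$.
> 2. Play the association $\pi$ of Lemma 5.
> 3. Observe $s$ and choose $a$ satisfying (3).
> 4. Update $g_j\leftarrow g_j+\xi_j(a_j)\chi_t$ for every $j$.

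**Lemma 6.** *With a $(w,r)$-certificate and the robust tuning, Algorithm 1 has expected regret at most*
$$\tfrac L2\big(\sigma w+N\sigma r+O(N)\big).$$
*With the certificate of Lemma 4, the sharp tuning and $T\ge K^9$, the same bound holds with $O(N)$ replaced by $o(Nw\sqrt T)$ as $K\to\infty$. For fixed $N$, the running time per location is polynomial in $K$ and $T$.*

### C. Minimax regret

**Theorem 1 (All periods up to $K$).** *Fix $N$, let $S=\{1,\dots,K\}$, and let $K\to\infty$. Put*
$$R_*=\frac L4\sqrt{\frac{KT}{\zeta(2)}\max_{y\ge 1}\frac{\Psi(K,y)}y}=LK\sqrt T\,e^{-(1+o(1))\Lambda}.$$

1. *Uniformly for $T\ge K^9$, we have $\mathcal R_S(T)=(1+o(1))R_*$.*
2. *For all large $K$ and all $T\ge K^2$, we have $R_*/2\le\mathcal R_S(T)\le4R_*$.*

*Algorithm 1 attains both upper bounds.*

**Theorem 2 (Any set of periods).** *There are absolute constants $C_1,C_2>0$ such that, for every $S$ and $T\ge K^2$,*
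$$C_1L\sqrt{\kappa T/\log K}\ \le\ \mathcal R_S(T)\ \le\ C_2NL\,\omega^2\sqrt{\kappa T\log K}.$$
*Algorithm 1 attains the upper bound.*

**Remark 1.** The lower bounds already hold for total load plus an overload penalty, $\sum_j[\rho_j+\gamma(\rho_j-\rho_0)^+]$, where $\rho_j$ is the load of AP $j$. This is the case $\alpha=0$ of [1]. Take two APs with unit rates and one shared location with demand $\lambda\le\rho_0$. Give each AP a private location. In each slot, one private location chosen at random has demand $\rho_0$ and the other is idle. Up to an additive constant, this is the cost used in Appendix A, with $L=\gamma\lambda$.

**Remark 2.** For pairwise coprime periods, a set $Y$ of primes meets at most $|Y|$ periods, so $\kappa\le K$. Superposing all *prime* periods up to $K$ therefore costs only $\tilde O(\sqrt{KT})$. Yet that class has order $K^2/\log K$ parameters per association variable, almost as many as the class of Theorem 1.

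## VI. Conclusions

The cost of combining periods is governed by the number of frequencies that a set of primes supports, per prime. This determines the regret for every set of periods up to logarithmic factors. For all periods up to $K$, we obtained an asymptotic formula.

We have not proved the exact constant for $K^2\ll T<K^9$. The running time is a polynomial of high degree, and we make no claim of practical speed. Our lower bounds use costs that are linear in the association, and curved costs may allow smaller regret.

## Appendix A: Proof of Lemma 1

For each $i$ with $L_i>0$, fix an AP $j(i)\in\mathcal N^i$. Let $\varepsilon_t$ be independent fair signs, and put
$$f_t(\pi)=-\varepsilon_t\sum_iL_i\big(\pi_{j(i),i}-\tfrac12\big).$$
These costs satisfy (1), and every algorithm has expected cost zero. For $v\in\mathcal V$ with $|v|\le1$, send the fraction $(1+v(t))/2$ to $j(i)$ and the rest to a second AP. This schedule costs $-\frac L2\sum_t\varepsilon_tv(t)$.

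Write $n=n(m)$ and $\Gamma=\sum_{q\in\mathcal D,\,q\mid m}c_q$. Let $g=\sum_t\varepsilon_t\Gamma(\cdot-t)$ and $v=g/\|g\|_\infty$, reading $0/0$ as $0$. Since $\sum_t\varepsilon_tg(t)=\|g\|^2$, Cauchy–Schwarz gives
$$\mathcal R_S(T)\ge\frac L2\,\mathbb E\frac{\|g\|^2}{\|g\|_\infty}\ge\frac L2\cdot\frac{(\mathbb E\|g\|)^2}{\mathbb E\|g\|_\infty}.$$

By (2), $\sum_t\Gamma(x-t)^2\le\beta Tn$ for every $x$. As $g$ has period $m$, the subgaussian maximal inequality gives $\mathbb E\|g\|_\infty\le\sqrt{2\beta Tn\log 2m}$.

Also $\mathbb E\|g\|^2=Tn$ and $\operatorname{Var}\|g\|^2=2\sum_{t\ne t'}\Gamma(t-t')^2\le2\beta T^2n$. By Hölder's inequality,
$$(\mathbb E\|g\|)^2\ge\frac{(\mathbb E\|g\|^2)^3}{\mathbb E\|g\|^4}\ge\frac{Tn}{1+2\beta/n}.$$
The lemma follows. ∎

## Appendix B: Proof of Lemma 2

We use two known facts about Dickman's function $\varrho$. Hildebrand [16] proved that, with $u=\log x/\log y$,
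$$\Psi(x,y)=x\varrho(u)\Big(1+O\Big(\frac{\log(u+1)}{\log y}\Big)\Big)\quad\text{for } e^{(\log\log x)^2}\le y\le x. \tag{4}$$
As $u\to\infty$ (see [10, Section 3]),
$$-\frac{\varrho'(u)}{\varrho(u)}=\frac{\varrho(u-1)}{u\varrho(u)}\sim\log u. \tag{5}$$
In particular $\log\varrho(u)\sim-u\log u$.

**Part 1.** Write $\log y=b\Lambda$. For $b\in[\frac13,3]$ and $u=\log K/\log y$, we have $u\log u\sim\Lambda/b$. Hence, uniformly in this range,
$$\frac{\Psi(K,y)}y=Ke^{-(b+1/b+o(1))\Lambda},\qquad \Psi(K/y,y)\sim\frac{\log y}{b^2}\cdot\frac{\Psi(K,y)}y. \tag{6}$$
For $b<\frac13$, both left-hand sides are at most $\Psi(K,e^{\Lambda/3})=Ke^{-(3+o(1))\Lambda}$. For $b>3$, both are at most $K/y\le Ke^{-3\Lambda}$. This proves Part 1 and shows that a maximizing $y$ has $b\to1$.

**A weighted count.** Let $b\in[\frac13,3]$ and $K/y\le x\le K$. For large $K$,
$$\Psi(x/d,y)\le2d^{-0.9}\Psi(x,y)\quad\text{for all real }d\ge1. \tag{7}$$
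Indeed, for $d\le\sqrt K$, (4) and (5) give $\Psi(x/d,y)/\Psi(x,y)=(1+o(1))d^{-1+o(1)}$. For larger $d$, use $\Psi(x/d,y)\le x/d$ and $\Psi(x,y)=xK^{-o(1)}$.

For fixed $d$ the ratio tends to $1/d$. By partial summation, the sum of the $y$-smooth integers up to $x/d$ is then asymptotic to $x\Psi(x,y)/(2d^2)$. By (7), this sum is always at most $2x\Psi(x,y)d^{-1.9}$. Since $\varphi$ is the Dirichlet convolution of the Möbius function with the identity, dominated convergence gives
$$\sum_{q\le x,\ q\ y\text{-smooth}}\varphi(q)\sim\frac{x\Psi(x,y)}{2\zeta(2)}. \tag{8}$$

**Part 2.** Take a maximizing $y$ and $m=\operatorname{lcm}(1,\dots,\lfloor y\rfloor)$. The prime number theorem gives $\log 2m\sim y$.

A $y$-smooth $q$ that does not divide $m$ has a factor $p^k>y$ with $k\ge2$. It is therefore divisible by $d^2$ for some $d>y^{1/3}$. By (7), the number of such $q\le K$ is at most $2\Psi(K,y)\sum_{d>y^{1/3}}d^{-1.8}=o(\Psi(K,y))$. So (8) gives
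$$n(m)\sim\frac{KHy}{2\zeta(2)}=2yw_*^2 .$$

**Part 3.** We have
$$n^{(p)}\le p\sum_{q\le K/p,\ q\ p\text{-smooth}}\varphi(q)\le K\Psi(K/p,p).$$
Fix a small $\delta>0$ and write $\log p=b\Lambda$. If $|b-1|\ge\delta$, the estimates in Part 1 give $n^{(p)}=o(w_*^2)$ uniformly. Otherwise (8) and (6) give
$$n^{(p)}\le(1+o(1))\frac{K\Psi(K/p,p)}{2\zeta(2)}\le\big((1-\delta)^{-2}+o(1)\big)\,w_*^2\cdot2\log p .$$
Use $e_p\ge e_2$ in the first case and $e_p^2\sim2\log p$ in the second, and let $\delta\to0$. ∎

## Appendix C: Proof of Lemma 3

By the Chinese remainder theorem, $X$ is a product with one coordinate for each prime dividing $M$. Let $u\in\mathcal V$ take values in $[0,1]$, and let $u_{-p}$ be its average over coordinate $p$.

Fix $x\in X$ and a set $Y$ of these primes. Resample each coordinate in $Y$ independently with probability $\theta$. The expected value of $u$ is a polynomial in $\theta$ of degree at most $\omega$ that maps $[0,1]$ into $[0,1]$. Its derivative at zero is $\sum_{p\in Y}(u_{-p}-u)(x)$. Markov's inequality for polynomials bounds this by $\omega^2$ in absolute value. Choosing $Y$ according to the signs of the terms gives
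$$\sum_p|u(x)-u_{-p}(x)|\le2\omega^2. \tag{9}$$

Give each $q\in\mathcal D\setminus\{1\}$ the weight $\varphi(q)$. Any set of such $q$ has total weight at most $\kappa$ times the number of primes dividing its members. By max-flow min-cut, there are $\theta_{qp}\ge0$, supported on $p\mid q$, with
$$\sum_p\theta_{qp}=1,\qquad\sum_q\theta_{qp}\varphi(q)\le\kappa .$$

Let $g_q$ be the component of $g$ in $\mathcal E_q$, and put $g^{(p)}=\sum_q\theta_{qp}g_q$. This function averages to zero over coordinate $p$. By (9),
$$\langle g,u\rangle=\bar g\bar u+\sum_p\langle g^{(p)},u-u_{-p}\rangle\le|\bar g|+2\omega^2\operatorname{avg}\max_p|g^{(p)}|=:\Phi(g).$$
This is (C1). Each $G^{(p)}(x)$ is Gaussian with variance $\sum_q\theta_{qp}^2\varphi(q)\le\kappa$, which gives (C2). Evaluating at one uniform $x$ gives (C3). ∎

## Appendix D: Proof of Lemma 4

Put $w^2=\max\{w_*^2,\max_pn^{(p)}/e_p^2\}$. By Lemma 2, $w\sim w_*$, $w=K^{1-o(1)}$ and $w\le K$.

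Given $g$, we construct a probability density $\mu$ on $X$ such that $w(1-\mu)$ projects to approximately $g$ when $g$ is Gaussian. Nonnegativity of $u$ at points sampled from $\mu$ will give (C1).

**Step 1: Levels.** List the prime factors of $M$ with multiplicity as $p_1\le p_2\le\cdots$. There are at most $K$ of them. Put $m_\ell=p_1\cdots p_\ell$ and $m_0=1$.

Let $\mathcal V_\ell$ be the sum of the $\mathcal E_q$ with $q\le K$, $q\mid m_\ell$ and $q\nmid m_{\ell-1}$. Write $n_\ell$ for its dimension, $P_\ell$ for the projection onto it, and $g_\ell=P_\ell g$. Together with the constants, these spaces decompose $\mathcal V$ orthogonally. Thus the $G_\ell$ are independent.

Let $p=p_\ell$, and let $p^k$ be the exact power of $p$ in $m_\ell$. The denominators at level $\ell$ are $p^kq'$, where $q'\le K/p^k$ has all prime factors below $p$. So $n_\ell\le n^{(p)}\le K^2/p$. By multiplicativity of Ramanujan sums, the kernel of $P_\ell$ is
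$$\Gamma_\ell(t)=c_{p^k}(t)\sum_{q'}c_{q'}(t),\qquad c_{p^k}(t)=p^k\mathbf 1_{p^k\mid t}-p^{k-1}\mathbf 1_{p^{k-1}\mid t}. \tag{10}$$
This is also the covariance function of $G_\ell$, and $\operatorname{avg}\Gamma_\ell^2=n_\ell$.

The *siblings* of $x$ at level $\ell$ are the $p$ residues $x+am_{\ell-1}$ modulo $m_\ell$, for $0\le a<p$. The function $g_\ell$ depends only on $x\bmod m_\ell$ and sums to zero over siblings.

**Step 2: The sampler.** Call level $\ell$ *heavy* if $n_\ell>w^2/\log^2K$, and *light* otherwise. A heavy level has $n_\ell\ge K^{2-o(1)}$, and hence $p\le K^{o(1)}$.

At a heavy level, put $\theta=\sqrt{n_\ell(p-1)/p}\,/(we_p)\le1$ and
$$h_\ell(x)=1-\theta+\theta p\,\mathbf 1\{x\text{ minimizes }g_\ell\text{ among its siblings}\}.$$
Ties are broken by a fixed rule, and have probability zero for $g=G$.

At a light level, put $h_\ell(x)=1-g_\ell(x)/w$ if $|g_\ell|\le w$ on all siblings of $x$. Otherwise put $h_\ell(x)=1$.

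In both cases $h_\ell\ge0$, and $h_\ell$ averages to one over siblings. So $\mu_\ell=h_1\cdots h_\ell$ is a probability density. Let $\mu$ be the full product. We can sample from $\mu$ in polynomial time by choosing $x$ modulo $m_1,m_2,\dots$ in turn, giving each sibling probability $h_\ell/p_\ell$.

Draw $K^3$ independent points $x$ from $\mu$, and let $\hat\chi$ be the mean of the corresponding $\chi_x$. Define
$$\Phi(g)=\mathbb E\,\|g+w(\hat\chi-1)\|.$$
If $u\in\mathcal V$ and $0\le u\le1$, then $\langle\hat\chi,u\rangle\ge0$ and $\|u\|\le1$. Hence
$$\langle g,u\rangle\le w\bar u+\langle g+w(\hat\chi-1),u\rangle\le w\bar u+\|g+w(\hat\chi-1)\|.$$
This proves (C1). Since $\|\hat\chi-1\|\le K$, we also obtain (C3) and $|\Phi(g)-\|g\||\le wK$. It remains to prove (C2), so from now on $g=G$.

**Step 3: Moments at one level.** We claim that, uniformly in $\ell,x,t$,
$$\mathbb E\,h_\ell(x)=1,\qquad \mathbb E\,h_\ell(x)G_\ell(x)=-n_\ell/w+O(K^{-20}), \tag{11}$$
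$$\mathbb E\,h_\ell(x)h_\ell(x+t)=1+\frac{\Gamma_\ell(t)}{w^2}+\epsilon_\ell(t),\qquad|\epsilon_\ell(t)|\le K^{-4+o(1)}\Gamma_\ell(t)^2+O(K^{-20}). \tag{12}$$
By stationarity, these expectations do not depend on $x$. Write $h_\ell(x)=1-G_\ell(x)/w+Q_x$.

*Light levels.* The symmetry $G\mapsto-G$ gives $\mathbb Eh_\ell(x)=1$. The variable $Q_x$ equals $G_\ell(x)/w$ on an event of probability at most $2Ke^{-(\log K)^2/2}$, and is zero elsewhere. So $\mathbb EQ_x^2$ decays faster than every power of $K$. Cauchy–Schwarz gives (11) and (12).

*Heavy levels.* Let $z(x)=(G_\ell(x+am_{\ell-1}))_{0\le a<p}$. By (10), its coordinates have variance $n_\ell$ and covariance $-n_\ell/(p-1)$. It therefore has the law of $p$ independent normal variables of variance $n_\ell p/(p-1)$ with their average subtracted. Exchangeability gives $\mathbb Eh_\ell(x)=1$ and
$$\mathbb E\,h_\ell(x)G_\ell(x)=-\theta e_p\sqrt{n_\ell p/(p-1)}=-n_\ell/w .$$

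The linear part of the Hermite expansion of $h_\ell(x)$ is invariant under permutations of the other $p-1$ coordinates of $z(x)$. Since the coordinates sum to zero, it is a multiple of $G_\ell(x)$. By the last display it equals $-G_\ell(x)/w$. Thus $Q_x$ contains only Hermite degrees two and higher, and $\mathbb EQ_x^2\le\mathbb Eh_\ell(x)^2\le p$.

We now compare $z(x)$ and $z(x+t)$ using (10). The sum over $q'$ there depends only on $t\bmod m_{\ell-1}$. If $p^{k-1}\nmid t$, the two vectors are independent, and we put $\eta=0$. Otherwise exactly one sibling $t'$ of $t$ is divisible by $p^k$. After a cyclic shift of one vector, their cross-covariance is $\eta$ times their common covariance, where $\eta=\Gamma_\ell(t')/n_\ell$. In both cases $|\eta|\le p|\Gamma_\ell(t)|/n_\ell$.

For $\eta$-correlated Gaussian vectors, Hermite components of different degrees are orthogonal, and inner products in degree $d$ are multiplied by $\eta^d$. Hence
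$$|\epsilon_\ell(t)|=|\mathbb E\,Q_xQ_{x+t}|\le\eta^2p\le p^3\Gamma_\ell(t)^2/n_\ell^2,$$
which proves (12).

**Step 4: The difference of two samples is nearly uniform.** By independence of the levels,
$$\nu_\ell(t):=\mathbb E\,\mu_\ell(x)\mu_\ell(x+t)=\prod_{i\le\ell}\Big(1+\frac{\Gamma_i(t)}{w^2}+\epsilon_i(t)\Big).$$
Take $t$ uniform on $X$. Since $h_\ell$ averages to one over siblings, $\nu_\ell(t)$ is a nonnegative martingale for the filtration generated by $t\bmod m_\ell$.

Let $\tau_\ell(t)$ count the divisors $d\le K$ of $\gcd(t,m_\ell)$. Dividing each new divisor by $p_\ell$ shows that $\tau_{\ell-1}\le\tau_\ell\le2\tau_{\ell-1}$. We have $|c_q(t)|\le\gcd(q,t)$, and each $d$ has at most $K/d$ multiples up to $K$. So
$$\sum_{i\le\ell}|\Gamma_i(t)|\le K\tau_\ell(t). \tag{13}$$
Together with (12) and $w=K^{1-o(1)}$, this gives, for large $K$,
$$\tau_\ell(t)\le2K^{0.1}\quad\Longrightarrow\quad\nu_\ell(t)\le1+K^{-0.8}. \tag{14}$$

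Call $t$ *bad* if $\tau_\ell(t)>K^{0.1}$ at some level. For every fixed integer $d\ge1$, independence of the prime coordinates gives
$$\operatorname{avg}\max_\ell\tau_\ell^{\,d}\le\prod_{p\le K}\Big(1+\sum_{k\ge1}(k+1)^dp^{-k}\Big)=(\log K)^{O_d(1)}.$$
Taking $d=201$ shows that $\Pr(\text{bad})=O(K^{-20})$.

Let $\ell^*$ be the first level with $\tau_\ell>K^{0.1}$. By the doubling bound and (14), $\nu_\ell\le2$ for all $\ell\le\ell^*$. On the event $\{\ell^*\le\ell\}$, optional stopping replaces $\nu_\ell$ by $\nu_{\ell^*}$ in the average. Hence, for every $\ell$,
$$\operatorname{avg}(\nu_\ell\mathbf 1_{\rm bad})\le2\Pr(\text{bad})=O(K^{-20}). \tag{15}$$

**Step 5: The residual.** Averaging out the later levels gives $P_\ell\mu=P_\ell\mu_\ell$. Since $P_\ell\mu_{\ell-1}=0$, this equals $P_\ell\big(\mu_{\ell-1}(h_\ell-1)\big)$. By independence, (11) and (12),
$$\mathbb E\langle G_\ell,P_\ell\mu\rangle=-\frac{n_\ell}w+O(K^{-20}),\qquad\mathbb E\|P_\ell\mu\|^2=\operatorname{avg}\Big[\nu_{\ell-1}\Big(\frac{\Gamma_\ell}{w^2}+\epsilon_\ell\Big)\Gamma_\ell\Big].$$
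Therefore
$$\mathbb E\|G_\ell+wP_\ell\mu\|^2=\big[\operatorname{avg}(\nu_{\ell-1}\Gamma_\ell^2)-n_\ell\big]+w^2\operatorname{avg}(\nu_{\ell-1}\epsilon_\ell\Gamma_\ell)+O(K^{-19}).$$

We sum over the at most $K$ levels. By (15) and $|\Gamma_\ell|\le K^2$, the bad $t$ contribute $o(1)$. For the other $t$, (14) and $\operatorname{avg}\Gamma_\ell^2=n_\ell$ bound the bracketed terms by
$$K^{-0.8}\sum_\ell n_\ell\le K^{1.2}.$$
For those $t$, (13) also gives $\sum_\ell|\Gamma_\ell(t)|^3\le K^{3.3}$. By (12) and (14), the terms containing $\epsilon_\ell$ then total at most $K^{2-4+3.3+o(1)}=K^{1.3+o(1)}$.

Let $P$ be the projection onto $\mathcal V$. The constant component of $G$ has variance one, and $P\mu-1$ has no constant component. So, for large $K$,
$$\mathbb E\|G+w(P\mu-1)\|^2\le K^{1.4}.$$
Given $G$, the vector $\hat\chi$ has mean $P\mu$ and mean squared error at most $K^2/K^3$. Thus
$$\mathbb E\,\Phi(G)\le\sqrt{K^{1.4}+w^2/K}\le K^{3/4}.\qquad∎$$

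## Appendix E: Proofs of Lemmas 5 and 6

**Lemma 5.** Let $W(s)$ be the minimum over $a$ of the left side of (3). That side is jointly convex in $(s,a)$, so $W$ is convex.

Consider any distribution on sign vectors $s$, and choose $a=s-\mathbb Es$. Then $|a_j|\le2$, $\mathbb Ea_j=0$ and $\mathbb Ea_j^2\le1$. Hence
$$\mathbb E\,W(s)\le\max_j\mathbb Es_j=\max_\pi\mathbb E\sum_j\pi_js_j .$$
The minimax theorem gives one $\pi$ with $W(s)\le\sum_j\pi_js_j$ at all sign vectors. Convexity extends this to the whole cube. ∎

**Lemma 6.** First suppose that $A_j,B_j$ are exact. Since $\Sigma_{t-1}=\Sigma_t+c^2\chi_t\otimes\chi_t$, we have $U_{t-1}(g_j)=\mathbb E\psi_j(cZ)$. We show that, for $|a|\le2$,
$$\mathbb E\,U_t\big(g_j+\xi_j(a)\chi_t\big)-U_{t-1}(g_j)\le F_j(a)+\epsilon \tag{16}$$
with a small error $\epsilon$.

*Robust tuning.* The left side of (16) equals $A_ja$, so $\epsilon=0$.

*Sharp tuning.* By Taylor's theorem, the left side equals
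$$A_ja+\tfrac12B_j\big(\mathbb E\xi_j(a)^2-1\big)+O(\sup|\psi_j'''|).$$
If $B_j\ge0$, the first two terms equal $F_j(a)$. If $B_j<0$, then $\mathbb E\xi_j(a)^2=a^2+1$, so they are at most $F_j(a)$.

To bound the third derivative, note that $\Sigma_t\succeq(T/\log K)I\succeq\delta^2\chi_t\otimes\chi_t$, where $\delta^2=T/(K^2\log K)$. By Lemma 4, $\sigma\Phi(g/\sigma)$ differs from $\|g\|$ by at most $\sigma wK$. So $\psi_j(a)=\mathbb E\tilde\psi(a+\delta Z)$, where $\tilde\psi$ is a $K$-Lipschitz function plus a function bounded by $\sigma wK$. Differentiating the Gaussian density gives
$$\epsilon=O\big(K\delta^{-2}+\sigma wK\delta^{-3}\big).$$
For $T\ge K^9$, it follows that
$$T\epsilon=O\big(K^3\log K+wK^4\log^{3/2}K\big)=o(w\sqrt T).$$

*Sampling and running time.* In the sharp tuning,
$$A_j=\mathbb E[\tilde\psi(\delta Z)Z]/\delta,\qquad B_j=\mathbb E[\tilde\psi(\delta Z)(Z^2-1)]/\delta^2 .$$
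In both tunings, (C3) thus gives unbiased estimates with second moments polynomial in $K$ and $T$. Polynomially many samples achieve mean absolute error $1/T$. Using the estimates in $F_j$ and $\xi_j$ adds $O(1/T)$ to $\epsilon$ in expectation. Steps 2 and 3 of the algorithm are linear and convex quadratic programs whose size depends only on $N$.

*Regret.* Fix a schedule, with coordinates $u_j$ at the given location. In every slot,
$$\sum_js_ju_j(t)\le\max_j(s_j-a_j)+\sum_ja_ju_j(t).$$
Let $g_j$ now denote the final state. Since $\xi_j(a)$ has mean $a$, we have $\mathbb E\sum_ta_j(t)u_j(t)=\mathbb E\langle g_j,u_j\rangle$. Applying (C1) to $(g_j+Y_T)/\sigma$ and averaging over $Y_T$ gives
$$\langle g_j,u_j\rangle\le\sigma w\bar u_j+U_T(g_j).$$
By (C2), $U_0(0)\le\sigma r$. Telescoping (16) therefore yields
$$\mathbb E\,U_T(g_j)\le\sigma r+\mathbb E\sum_tF_j(a_j(t))+T\epsilon,$$
where $F_j$ is the function of the current slot. Summing over $j$, and using (3) and $\sum_j\bar u_j=1$, we obtain
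$$\mathbb E\sum_t\sum_js_j(t)\big(u_j(t)-\pi_j(t)\big)\le\sigma w+N\sigma r+NT\epsilon .$$
By convexity of $f_t$, the regret is at most the sum of these quantities over locations, with weights $L_i/2$. ∎

## Appendix F: Proofs of Theorems 1 and 2

**Theorem 1.** We have $R_*=\frac L2w_*\sqrt T$, and Lemma 2(1) gives the second expression for $R_*$. Lemmas 1 and 2(2) give, uniformly for $T\ge K^2$,
$$\mathcal R_S(T)\ge(1-o(1))\,R_*/\sqrt{1+K^2/T}.$$
This proves both lower bounds.

For the upper bounds, use the certificate of Lemma 4 in Lemma 6, and note that $NK^{3/4}=o(w_*)$. For $T\ge K^9$, the sharp tuning has $\sigma\sim\sqrt T$. For $T\ge K^2$, the robust tuning has $\sigma\le3.6\sqrt T$. ∎

**Theorem 2.** Take $Y$ attaining $\kappa$. Let $m$ be the least common multiple of the $q\in\mathcal D$ whose prime factors lie in $Y$. Then $n(m)=\kappa|Y|$ and $m\le K^{|Y|}$, so $\log 2m\le2|Y|\log K$. Lemma 1 with $\beta\le2$ gives the lower bound. Lemmas 3 and 6 with the robust tuning give the upper bound. ∎

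## References

[1] L. E. Chatzieleftheriou, A. Destounis, G. Paschos and I. Koutsopoulos, "Blind optimal user association in small-cell networks," *IEEE INFOCOM*, 2021. arXiv:2101.06495.

[2] S. Oh, A. M. Appavoo and S. Gilbert, "Periodic bandits and wireless network selection," arXiv:1904.12355.

[3] N. Chen, C. Wang and L. Wang, "Learning and optimization with seasonal patterns," arXiv:2005.08088.

[4] Z. Zhang, A. Cutkosky and I. Ch. Paschalidis, "Unconstrained dynamic regret via sparse coding," arXiv:2301.13349.

[5] A. Jacobsen, A. Rudi, F. Orabona and N. Cesa-Bianchi, "Dynamic regret reduces to kernelized static regret," arXiv:2507.05478.

[6] P. P. Vaidyanathan, "Ramanujan sums in the context of signal processing, Part I: Fundamentals," *IEEE Trans. Signal Process.* 62, 2014.

[7] S. V. Konyagin and H. Queffélec, "The translation 1/2 in the theory of Dirichlet series," *Real Anal. Exchange* 27, 2001/02.

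[8] R. de la Bretèche, "Sur l'ordre de grandeur des polynômes de Dirichlet," *Acta Arith.* 134, 2008.

[9] A. Defant, L. Frerick, J. Ortega-Cerdà, M. Ounaïes and K. Seip, "The Bohnenblust–Hille inequality for homogeneous polynomials is hypercontractive," *Ann. of Math.* 174, 2011.

[10] N. McNew, "Popular values of the largest prime divisor function," arXiv:1504.05985.

[11] T. M. Cover, "Behavior of sequential predictors of binary sequences," *Fourth Prague Conference on Information Theory*, 1965.

[12] A. Rakhlin, O. Shamir and K. Sridharan, "Relax and randomize: From value to algorithms," *NeurIPS*, 2012.

[13] Y. Filmus, H. Hatami, N. Keller and N. Lifshitz, "On the sum of the $L_1$ influences of bounded functions," *Israel J. Math.* 214, 2016.

[14] L. Addario-Berry and P. Maillard, "The algorithmic hardness threshold for continuous random energy models," *Math. Stat. Learn.* 2, 2019.

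[15] H. L. Montgomery and R. C. Vaughan, "The large sieve," *Mathematika* 20, 1973.

[16] A. Hildebrand, "On the number of positive integers $\le x$ and free of prime factors $>y$," *J. Number Theory* 22, 1986.
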